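# A LOW-DEGREE BARRIER FOR EVERY STABLE EMBEDDING OF A SUPERPOSITION OF PULSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Much of compressive sensing (CS) rests on the expectation that a signal model with a stable embedding also has one that can be inverted efficiently. Hegde and Baraniuk showed that $N$-pixel signals made of $S$ disjoint copies of an unknown $F$-pixel pulse embed stably with $O((S+F)\log N)$ measurements. They left the guarantees of feasible recovery open. In this paper, we prove a lower bound that holds for *every* stable embedding, against decoders that are polynomials of degree $D$. Assume that the image has a constant factor more room than the pulses need, and that $F$ exceeds a fixed power of $D\log N$. We construct one distribution of such signals on which, in white noise of relative amplitude $\nu\le1$, these decoders do essentially no better than returning zero unless
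$$M\gtrsim \nu^2\min\{S\sqrt F,\ (SF)^{3/4}\},$$
up to a power of $D\log N$. At constant noise this exceeds the additive rate when $\sqrt F\ll S\ll F^3$. For the same distribution, a polynomial-time algorithm matches the bound up to such factors and an additive term $S+F$. It does so at constant noise, and at every noise level when $S\le F$. A barrier with exponent $2/3$ remains when the matrix is bounded only on single pulses and noise also enters before measurement.

***Index Terms***— Compressive sensing, blind deconvolution, restricted isometry, low-degree polynomials

## 1. INTRODUCTION

Compressive sensing links geometry to computation. A matrix that preserves distances between sparse vectors accurately enough can be inverted on them in polynomial time [3]. The same holds for structured models that admit efficient projections [4], or suitable pairs of approximate projections [5].

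Bilinear models test this link. For matrices that are both sparse and of low rank, the natural convex programs need far more Gaussian measurements than there are degrees of freedom [6]. In that case the remedy is a better design. Bahmani and Romberg [7] gave a nested measurement operator that is a restricted isometry of nearly optimal size and has an efficient, stable decoder.

Hegde and Baraniuk [1, 2] introduced a bilinear model for blurred point sources: $S$ separated spikes convolved with an unknown pulse of $F$ pixels. Although such a signal can have $SF$ nonzeros, their stable embedding needs only about $S+F$ rows. The decoder analyzed in [2] searches over all spike supports, and [1] leaves open the convergence and noise sensitivity of its fast iteration. This raises the question of whether some stable embedding of additive size can be decoded efficiently in noise.

In this paper, we answer negatively for decoders that are polynomials of low degree, a standard restricted model of computation [8]. The statements below suppress powers of $D\log N$ and assume that $F$ exceeds such a power. They also assume that $N$ is at least a constant times the volume needed to separate the spikes.

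- For every stable embedding, degree-$D$ decoders need $\nu^2\min\{S\sqrt F,(SF)^{3/4}\}$ measurements in white noise of relative amplitude $\nu$ (Theorem 1). The hard signals lie exactly in the disjoint-pulse model, and their distribution does not depend on the matrix.
- If the matrix is bounded only on single pulses, and noise also enters before measurement, these decoders need $\nu^3\min\{S\sqrt F,(SF)^{2/3}\}$ measurements (Theorem 2).
- On the same distribution, $S+F+\min\{\nu^2S\sqrt F,(SF)^{3/4}\}$ measurements suffice in polynomial time, using a matrix that satisfies the hypothesis of Theorem 1 (Theorem 3).

Theorem 1 uses only the *upper* inequality of the embedding property. That inequality forces a matrix to spread its sensitivity over all pulses and all frequencies, and this is what makes decoding hard.

Related computational lower bounds concern a particular ill-conditioned matrix [9] or the certification of a random one [10]. Here the matrix is chosen by the designer. Our proof starts from the cumulant bound of Schramm and Wein [8] and uses an inequality for graphs of matrices due to Bai and Silverstein and to Mingo and Speicher [11, 12]. Several ideas come from multi-reference alignment: the role of zero-sum frequency tuples [13], recovery from shift-invariant moments [14], and the fact that nonuniform shifts can make recovery easier [15].

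Section 2 reviews the model and the cumulant bound. Section 3 constructs the signal distribution and proves the three theorems. Section 4 works out examples, and Section 5 discusses the scope of the results.

## 2. PRELIMINARIES

Signals live on a $d$-dimensional discrete torus with equal sides and $N$ points. The dimension $d$ is fixed, and $d=2$ in [1]. Matrices $\Phi$ are real and of size $M\times N$, with $M\le N$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\chi(t)=e^{2\pi it}$. The letter $C$ denotes constants that depend only on $d$ and may change between occurrences.

### 2.1. Pulse fields and stable embeddings

Let $\Omega$ be the centered cube of odd side $f$, let $F=f^d$, and let $\Delta\ge f$. The pulse-field model $\mathcal M(S,\Omega,\Delta)$ consists of the signals $z=x*h$ in which $h$ is supported on $\Omega$ and $x$ has at most $S$ nonzeros, at mutual $\ell_\infty$ distance at least $\Delta$. A disc, as used in [1], contains a cube of comparable area, so our lower bounds also apply to discs.

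A matrix is a *stable embedding* if, for some $\delta<1$ and all $z_1,z_2$ in the model,
$$(1-\delta)\|z_1-z_2\|^2\le\|\Phi(z_1-z_2)\|^2\le(1+\delta)\|z_1-z_2\|^2. \tag{1}$$
Given $y=\Phi z+w$, exhaustive least squares over the model then has error at most $2\|w\|/\sqrt{1-\delta}$.

**Throughout, we assume $N\ge(4\Delta)^dS$.** We can then fix points $g_1,\dots,g_S$ at mutual distance at least $2\Delta$. We call $g_j+\Omega$ the $j$th *cell*.

**Definition 1** *The matrix $\Phi$ has bounded gain if $\|\Phi(x*h)\|\le2\|x*h\|$ whenever $x$ is supported on $\{g_1,\dots,g_S\}$ and $h$ is supported on $\Omega$.*

Taking $z_2=0$ in (1) shows that every stable embedding has bounded gain.

### 2.2. Cumulants and low-degree decoders

The joint cumulant of bounded complex random variables is
$$\kappa(V_1,\dots,V_m)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\mathbb E\prod_{i\in A}V_i, \tag{2}$$
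where $\pi$ runs over the partitions of $\{1,\dots,m\}$. The absolute values of the coefficients sum to at most $m^m$. The cumulant is multilinear. It vanishes if the variables split into two nonempty groups across which all the moments in (2) factor.

We also use the Leonov–Shiryaev formula [16]. Suppose that each argument of a cumulant is a product of a group of factors. Then the cumulant equals $\sum_\rho\prod_{A\in\rho}\kappa(A)$, where $\rho$ runs over the partitions of all the factors whose blocks connect all the groups.

Finally, let $(X,\psi)$ be bounded, with $X\in\mathbb R^M$ and $\psi\in\mathbb C$, and let $G$ be an independent standard Gaussian vector. Schramm and Wein [8, Fact 1.1, Theorem 2.2, Section 2.5] show that every polynomial $P$ of degree at most $D$ satisfies
$$\mathbb E|P(X+G)-\psi|^2\ge\operatorname{Var}\psi-\sum_{k=1}^D\frac1{k!}\sum_{i_1,\dots,i_k}|\kappa(\psi,X_{i_1},\dots,X_{i_k})|^2. \tag{3}$$
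Their statement has $\psi$ real and determined by $X$. Applying it to the real and imaginary parts of $\mathbb E[\psi\mid X]$ gives (3).

## 3. A BARRIER FOR BOUNDED-GAIN MEASUREMENTS

### 3.1. Motivation

Arrange the Fourier coefficients of the cells in a matrix with one row per cell. If all pulses had the same position within their cells, this matrix would have rank one. Random positions multiply the rows by random characters. When the pulse has a flat spectrum, its phases then first appear in products of four coefficients of a row whose frequencies sum to zero.

The cumulant tensors of the signal are therefore sparse, which bounds their $\ell_1$ norms. Bounded gain controls the $\ell_\infty$ norms of the same tensors after the Gram matrix of $\Phi$ is applied along every axis. Multiplying the two bounds controls (3) with no further information about $\Phi$.

### 3.2. Signal model

We use a periodic pulse under a smooth window, so that the phase structure behaves as it would under uniform cyclic shifts. Fix a degree $D\ge1$ and put
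$$\Lambda=D\log N,\qquad B=\lceil C_0\Lambda\rceil,$$
where $C_0$ is a sufficiently large constant. Let $L$ be the least odd integer greater than $(D+5)B$, and let $p$ be the largest odd integer at most $f/L$. Set $n=Lp$ and $q=p^d$. We always take $F$ larger than a suitable power of $\Lambda$, so that
$$\Lambda\ge2,\qquad p\ge3,\qquad F\Lambda^{-C}\le q\le F.$$

Identify $\mathbb Z_n^d$ with the centered cube of side $n$, which lies in $\Omega$. For $b\in\mathcal B=\{-B,\dots,B\}^d$, let $c_b=\prod_i\binom{2B}{B+b_i}/\binom{2B}{B}$. Thus $0<c_b\le c_0=1$. Define the window
$$W(u)=\sum_{b\in\mathcal B}c_b\,\chi(b\cdot u/n)=W(0)\prod_{i=1}^d\cos^{2B}(\pi u_i/n).$$

Draw the following variables independently:

- uniform signs $\xi_1,\dots,\xi_S$;
- positions $\tau_1,\dots,\tau_S\in\mathbb Z_n^d$, each with probability mass function $n^{-d}W$;
- one uniform phase $\phi_\omega=\overline{\phi_{-\omega}}$ on the unit circle for each pair $\pm\omega$ in $\mathbb Z_p^d\setminus\{0\}$.

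The phases define a real waveform on $\mathbb Z_n^d$,
$$h^\circ(u)=n^{-d/2}\,W(u)\sum_{\omega\ne0}\phi_\omega\,\chi(\omega\cdot u/p). \tag{4}$$

**Definition 2** *Let $h$ be the restriction of $h^\circ$ to $\|u\|_\infty\le n/4$. Let $x$ have a spike of amplitude $\xi_j$ at $g_j+\tau_j$ for each $j$ with $\|\tau_j\|_\infty\le n/4$. The random pulse field is $z=x*h$.*

Every realization belongs to $\mathcal M(S,\Omega,\Delta)$.

For calculations we use the signal $z^\circ$ whose $j$th cell contains $\xi_jh^\circ(\cdot-\tau_j)$, with the shift taken cyclically in $\mathbb Z_n^d$. We have $qW(0)\le N$, and $W(u)\le2^{-B}W(0)$ when $\|u\|_\infty>n/4$. Hence a given spike is omitted with probability at most $N2^{-B}$, and $\|h-h^\circ\|\le N2^{-B}$. A retained, truncated pulse does not wrap around. It follows that
$$\|z\|\le\|z^\circ\|,\qquad \mathbb E\|z-z^\circ\|^2\le2N^32^{-B}. \tag{5}$$

For $\alpha=(j,\omega,b)$ with $\omega\neq0$ and $b\in\mathcal B$, let $e_\alpha$ equal $n^{-d/2}\chi((L\omega+b)\cdot u/n)$ at $g_j+u$ for $u\in\mathbb Z_n^d$, and zero elsewhere. These vectors are orthonormal, and
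$$z^\circ=\sum_\alpha c_bZ_\alpha e_\alpha,\qquad Z_\alpha=\xi_j\,\chi\big(-(L\omega+b)\cdot\tau_j/n\big)\,\phi_\omega. \tag{6}$$
In particular, the energy $\mathcal E=\|z^\circ\|^2$ is deterministic, with $S(q-1)\le\mathcal E\le SF$.

The measurements are
$$y=\Phi z+w,\qquad w\sim\mathcal N(0,\sigma^2I_M),\qquad\sigma^2=\nu^2\mathcal E/M, \tag{7}$$
where $0<\nu\le1$ and $w$ is independent of the signal.

### 3.3. Sampling bound

**Theorem 1** *There is a constant $C_1=C_1(d)$ with the following property. Suppose that $F\ge\Lambda^{C_1}$, that $\Phi$ has bounded gain, and that*
$$\varepsilon:=\frac{\Lambda^{C_1}M}{\nu^2\min\{S\sqrt F,(SF)^{3/4}\}}\le1.$$
*Then, for the random pulse field measured as in (7), every polynomial map $\hat z:\mathbb R^M\to\mathbb R^N$ of degree at most $D$ satisfies*
$$\mathbb E\|\hat z(y)-z\|^2\ge(1-\varepsilon)\,\mathcal E.$$
*Moreover, if $\psi$ is a product of at most four of the variables $Z_\alpha$, then every polynomial $P$ of degree at most $D$ satisfies $\mathbb E|P(y)-\psi|^2\ge\operatorname{Var}\psi-\varepsilon$.*

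The coefficients of the decoder may depend arbitrarily on $\Phi$. For a stable embedding, exhaustive search has mean squared error at most $4\nu^2\mathcal E/(1-\delta)$, so for small $\nu$ the obstruction is not a lack of information. The second assertion covers characters of the relative spike positions and the fourth-order shift invariants of the pulse. The obstruction is therefore also not caused by a sign or shift ambiguity.

We prove three lemmas first. Fix $1\le k\le D$ and write $\psi=Z_{\alpha_{k+1}}\cdots Z_{\alpha_{k+\ell}}$, where $1\le\ell\le4$. Call the indices $k+1,\dots,k+\ell$ and their cells *pinned*, and call all other cells *free*. Define
$$K_k(\alpha_1,\dots,\alpha_k)=\kappa(\psi,Z_{\alpha_1},\dots,Z_{\alpha_k}).$$
By (2), $|K_k|\le\Lambda^{Ck}$.

The *pattern* of a tuple records which indices lie in each pinned cell, and how the remaining indices are grouped into free cells. It does not record which free cells are used. There are at most $(k+4)^k$ patterns.

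**Lemma 1** *If $K_k(\alpha_1,\dots,\alpha_k)\ne0$, then every occupied free cell contains at least four indices. A pattern with $V$ occupied free cells has at most $\Lambda^{Ck}S^Vq^{k/2-V}$ such tuples. Consequently,*
$$\|K_k\|_1\le\big(\Lambda^C\max\{q^{1/2},(Sq)^{1/4}\}\big)^k.$$

*Proof.* The expectation of a product of some of the $k+\ell$ factors vanishes unless their indices satisfy three conditions:

(a) each cell contains an even number of them;

(b) in each cell, their values $\omega_i$ sum to zero in $\mathbb Z_p^d$;

(c) each value $\omega$ occurs as often as $-\omega$.

The signs give (a), and the phases give (c). For (b), note that $\mathbb E\chi(-m\cdot\tau_j/n)=0$ unless $m\in\mathcal B$ modulo $n$. If $\sum\omega_i\ne0$, some coordinate of $\sum(L\omega_i+b_i)$ has distance at least $L-(D+4)B>B$ from $n\mathbb Z$.

These conditions are preserved under disjoint unions. By (2), they hold for the full set of indices whenever $K_k\ne0$.

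Suppose that a free cell $j$ contains exactly two indices. Their values of $\omega$ are opposite, so the product of their variables depends only on $\tau_j$. Every moment containing just one of them is zero. All moments therefore factor between this pair and the other variables, which forces $K_k=0$. This proves the first assertion.

Now take a tuple with $K_k\ne0$. Form a multigraph with one vertex for each occupied free cell and one root vertex for all the pinned cells together. Using (c), match the indices in pairs with opposite values of $\omega$. Each pair is an edge, with loops allowed. All degrees are even, so no edge is a bridge.

Choose the matching with the fewest connected components. If two components contained edges with the same value $\pm\omega$, exchanging partners between these edges would merge the components. Distinct components therefore involve disjoint cells and disjoint phases, and their variables are independent. Since $K_k\ne0$, the graph is connected.

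To count tuples, fix the pattern, the free cells, the offsets $b_i$, and a connected matching. For each pattern there are at most $S^V\Lambda^{Ck}$ such choices. The value on an edge with a pinned index is prescribed. Delete all such edges, and let $r$ be the number of them with exactly one pinned index.

There remain $(k-r)/2$ edges, forming $c$ components, say. Each component without the root was joined to the root by a positive, even number of deleted edges. Thus $c-1\le r/2$.

Condition (b) determines the values on a spanning forest from the values on the other edges, by successively removing leaves. The forest has $V+1-c$ edges. The number of assignments is therefore at most
$$q^{(k-r)/2-(V+1-c)}\le q^{k/2-V}.$$
Finally, $0\le V\le k/4$ gives $S^Vq^{k/2-V}\le\max\{q^{1/2},(Sq)^{1/4}\}^k$. $\square$

The next lemma is a rooted special case of the graph-sum bounds in [11, 12]. We include a short proof.

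**Lemma 2** *Consider a connected multigraph with all degrees even. Give each vertex $v$ a finite label set $I_v$, with one vertex, the root, having a single label. Give each edge $e=(u,v)$ a matrix $T_e$ indexed by $I_u\times I_v$. Then*
$$\Big|\sum_{(i_v)}\prod_{e=(u,v)}T_e(i_u,i_v)\Big|\le\prod_e\|T_e\|.$$

*Proof.* Follow an Euler tour from the root, keeping the current label in one tensor factor. Crossing an edge applies $T_e$ or its transpose to this factor.

At the first visit to a vertex that will be visited again, store its label in a new tensor factor by the isometry $|i\rangle\mapsto|i\rangle|i\rangle$. At each intermediate visit, project onto the subspace where the current and stored labels agree. At the last visit, apply the adjoint of the isometry.

The composition of these maps is a scalar equal to the displayed sum. Every operation at a vertex is a contraction, which proves the bound. $\square$

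We regard an array $T(\alpha)$ as a matrix with rows $j$ and columns $(\omega,b)$.

**Lemma 3** *If $X_i=\sum_\alpha T_i(\alpha)Z_\alpha$ and $\|T_i\|\le\eta$ for $1\le i\le k$, then*
$$|\kappa(\psi,X_1,\dots,X_k)|\le(\Lambda^C\eta)^k.$$

*Proof.* Let $H$ contain one element of each pair $\pm\omega$. Split each $T_i$ into $2|\mathcal B|$ column submatrices according to sign and offset. At the cost of a factor $\Lambda^{Ck}$, we may then assume
$$X_i=\sum_{j}\sum_{\omega\in H}T_i(j,\omega)\,U_i(j,\omega)\,\phi_\omega^{s_i},\qquad U_i(j,\omega)=\xi_j\,\chi\big(-(Ls_i\omega+b_i)\cdot\tau_j/n\big),$$
with $s_i=\pm1$ and $b_i$ fixed. Each pinned variable likewise has a $U$-factor and a $\phi$-factor, with prescribed $j$ and $\omega$.

Expand by multilinearity and apply the Leonov–Shiryaev formula to the $2(k+\ell)$ factors. By independence and sign symmetry, a block with nonzero cumulant has one of two forms. It is either an even number of $U$-factors with a common label $j$, or an even number of $\phi$-factors with a common label $\omega$.

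Fix one of the at most $\Lambda^{Ck}$ connecting partitions. The sum now runs over one label for each block. Labels of different blocks are not required to be distinct.

The cumulant of a $\phi$-block of size $r$ depends only on the signs $s_i$ and has modulus at most $r^r$. By (2), the cumulant of a $U$-block $A$ of size $r$ is a linear combination, with total absolute weight at most $r^r$, of expressions
$$\mathbb E\prod_{i\in A}\xi^{(i)}\chi\big(-(Ls_i\omega_i+b_i)\cdot\tau^{(i)}/n\big).$$
Here the pairs $(\xi^{(i)},\tau^{(i)})$ are copies of $(\xi_1,\tau_1)$, equal within the parts of a partition of $A$ and independent across parts. These expressions do not depend on $j$.

Move the linear combinations and expectations outside the sum over labels. Their total weight is at most $\Lambda^{Ck}$. Once the copies are fixed, the $i$th factor is a function of $\omega_i$ alone and has modulus one. For $i\le k$, absorb it into the columns of $T_i$, which preserves the norm. For pinned $i$ it is a constant.

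What remains is a graph sum. Its vertices are the blocks, and edge $i\le k$ carries $T_i$ and joins the blocks containing the two factors of $X_i$. Blocks containing a pinned factor have prescribed labels, and the term is zero if these prescriptions conflict. Merge those blocks into a root with one label, restricting the incident matrices to the prescribed rows or columns.

The graph is connected because the partition connects all the groups. Every vertex other than the root has even degree, so the root does too. Lemma 2 bounds the sum by $\eta^k$. $\square$

*Proof of Theorem 1.* Let $A$ have columns $c_b\Phi e_\alpha/\sigma$. Put $Q=A^*A$ and $X^\circ=\Phi z^\circ/\sigma=AZ$.

We first bound the operator norm of each row $Q(\alpha,\cdot)$, viewed as a matrix. For complex unit vectors $a$ and $u$, the signal
$$v=\sum_{j,\omega,b}a_j\,u_{\omega,b}\,c_b\,e_{(j,\omega,b)}$$
is a convolution as in Definition 1, with complex factors of norm at most one. Splitting both factors into real and imaginary parts gives $\|\Phi v\|\le4$. The same holds for $e_\alpha$. Hence $|\langle\Phi e_\alpha,\Phi v\rangle|\le16$, and
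$$\|Q(\alpha,\cdot)\|\le\eta:=\frac{16}{\sigma^2}\le\frac{\Lambda^CM}{\nu^2SF}. \tag{8}$$

By multilinearity, the entries of $Q^{\otimes k}K_k$ are $\kappa(\psi,(QZ)_{\alpha_1},\dots,(QZ)_{\alpha_k})$. Lemmas 1 and 3 now give
$$\begin{aligned}\sum_{i_1,\dots,i_k}|\kappa(\psi,X^\circ_{i_1},\dots,X^\circ_{i_k})|^2&=\langle K_k,Q^{\otimes k}K_k\rangle\le\|K_k\|_1\,\|Q^{\otimes k}K_k\|_\infty\\&\le\big(\Lambda^C\eta\max\{q^{1/2},(Sq)^{1/4}\}\big)^k\le(\varepsilon/16)^k,\end{aligned} \tag{9}$$
provided $C_1$ is large enough. The sum over $k$ is at most $\varepsilon/15$.

Next we replace $X^\circ$ by $X=\Phi z/\sigma$. The assumption $\varepsilon\le1$ implies $\sigma\ge1$. Also, $\|\Phi v\|\le2\sqrt S\|v\|$ for every real $v$ supported on the cells. By (5), all coordinates of $X$ and $X^\circ$ are bounded by $2N$, and $\mathbb E|X_i-X_i^\circ|\le3N^22^{-B/2}$.

By (2), corresponding cumulants differ by at most $N^{Ck}2^{-B/2}$, where this $C$ is independent of $C_0$. There are at most $N^k$ cumulants for each $k$. For large $C_0$, their squared differences therefore sum to at most $N^{-3}$ over all $k\le D$.

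Since $\varepsilon\ge\Lambda^{C_1}/N$, inequality (3) yields
$$\mathbb E|P(y)-\psi|^2\ge\operatorname{Var}\psi-\frac{2\varepsilon}{15}-2N^{-3}\ge\operatorname{Var}\psi-\frac\varepsilon2.$$
Apply this with $\psi=Z_\alpha$, which has variance one, and $P=\langle e_\alpha,\hat z\rangle/c_b$. Summing with weights $c_b^2$ gives $\mathbb E\|\hat z-z^\circ\|^2\ge(1-\varepsilon/2)\mathcal E$. The triangle inequality in $L^2$ and (5) complete the proof. $\square$

### 3.4. Sampling bound under a weaker gain condition

A designer might give up (1), for example by adding several cells into a common buffer. Such a matrix has a large gain on some pulse fields, but it does not amplify an individual pulse. A barrier remains if the signal is also noisy before measurement.

**Theorem 2** *There is a constant $C_2=C_2(d)$ with the following property. Suppose that $F\ge\Lambda^{C_2}$ and that $\|\Phi v\|\le2\|v\|$ for all $v$ supported on a single cell. Let $y=\Phi(z+w')+w$, where $z$ and $w$ are as in (7), and $w'$ is independent white Gaussian noise on the cells with $\mathbb E\|w'\|^2=\nu^2\mathcal E$. Then the conclusions of Theorem 1 hold whenever*
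$$\varepsilon:=\frac{\Lambda^{C_2}M}{\nu^3\min\{S\sqrt F,(SF)^{2/3}\}}\le1.$$

*Proof.* Let $\Pi$ be the projection onto the cells. The total noise has covariance
$$\Sigma=\frac{\nu^2\mathcal E}{SF}\,\Phi\Pi\Phi^T+\sigma^2I.$$
Apply (3) to $\Sigma^{-1/2}y$. Let $A$ have columns $c_b\Sigma^{-1/2}\Phi e_\alpha$, and let $A_j$ consist of the columns of cell $j$. The two terms of $\Sigma$ give, respectively,
$$\|A\|^2\le\Lambda^C/\nu^2,\qquad\|A_j\|^2\le\eta,$$
with $\eta$ as in (8). For $r\ge1$, the block operator $[A_1^{\otimes r},\dots,A_S^{\otimes r}]$ therefore has squared norm
$$\Big\|\sum_j(A_jA_j^*)^{\otimes r}\Big\|\le\eta^{r-1}\Big\|\sum_jA_jA_j^*\Big\|=\eta^{r-1}\|A\|^2. \tag{10}$$

Split $K_k$ by patterns. On a piece with $V$ free cells, $A^{\otimes k}$ acts as a tensor product. It has one operator of the form (10) for each free cell, and one $A_j$ for each index $i\le k$ in a pinned cell. By Lemma 1, the image of this piece has squared norm at most
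$$\Lambda^{Ck}\eta^{k-V}\|A\|^{2V}S^Vq^{k/2-V}=\Lambda^{Ck}(\eta\sqrt q)^{k-4V}\big(\eta^3Sq\|A\|^2\big)^V.$$

Both $\eta\sqrt q$ and $(\eta^3Sq\|A\|^2)^{1/3}$ are at most $\Lambda^{C-C_2}\varepsilon$. Moreover, $k-V\ge\max\{1,3k/4\}$. The triangle inequality over the patterns costs another factor $\Lambda^{Ck}$. For large $C_2$, we obtain $\sum_{k\le D}\|A^{\otimes k}K_k\|^2\le\varepsilon/15$.

The argument following (9) uses only the gain on single cells. It applies unchanged because $\Sigma\succeq\sigma^2I$. $\square$

### 3.5. Recovery algorithm

We now show that the random pulse field becomes easy to recover at the rate in Theorem 1, for constant $\nu$ or for $S\le F$.

**Theorem 3** *There is a constant $C_3=C_3(d)$ with the following property. Suppose that $F\ge\Lambda^{C_3}$, that $M$ is even, and that*
$$M\ge\Lambda^{C_3}\big(S+F+\min\{\nu^2S\sqrt F,(SF)^{3/4}\}\big).$$
*There are a random matrix $\Phi$ and a randomized polynomial-time decoder such that, for the random pulse field measured as in (7), $\Phi$ has bounded gain and $\|\hat z-z\|^2=o(\mathcal E)$ with probability $1-o(1)$ as $N\to\infty$.*

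By adding noise, we may assume $\nu^2\ge1/S$. In *case A*, when $\nu^2S\sqrt F\le(SF)^{3/4}$, put $S'=\lceil\nu^2S\rceil$. Otherwise, in *case B*, put $S'=S$. In case B we have $S>F$.

Let $\Phi$ consist of two halves $\Phi_1,\Phi_2$ with independent $\mathcal N(0,1/M)$ entries, except that $\Phi_1$ is set to zero on cells $S'+1,\dots,S$. When $S'=S$, this is an i.i.d. matrix of the kind used in [1].

---

**Algorithm 1** Recovery of the random pulse field

Inputs: the halves $\Phi_1,\Phi_2$, their measurements $y_1,y_2$, and the model parameters.

1. Form the proxies $r_i=\sqrt M\,\Phi_i^Ty_i/\|y_i\|$.
2. Compute $Y_j(\omega)=\langle e_{(j,\omega,0)},r_1\rangle$ for $j\le S'$.
3. Build a list of candidate phase vectors, by alignment in case A and by fourth moments in case B.
4. Form a dictionary from (4), using every candidate, every multiplication of it by a character of $\mathbb Z_p^d$, both signs, and every cyclic shift.
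5. In each cell, select the dictionary element whose correlation with $r_2$ has the largest real part. Return the real parts of the selected elements.

---

*Proof of Theorem 3.* The signals in Definition 1 correspond to rank-one $S\times F$ matrices. A normalized Gaussian map with at least $C(S+F)$ rows preserves all their squared norms within a factor $1\pm\frac12$, with probability tending to one [17, Theorem 2.3]. Applying this to both halves proves bounded gain.

Since $\sigma^2\ge1/N$, (5) shows that replacing $z$ by $z^\circ$ in (7) changes the joint law by $o(1)$ in total variation. We make this replacement. All estimates below hold with probability $1-o(1)$.

*The proxies.* Let $v$ be the unit vector along the restriction of $z^\circ$ to the first $S'$ cells. Given the signal, $\Phi_1(I-vv^T)$ is independent of $y_1$. On those cells we can therefore write $r_1=\lambda v+G$, where $G$ is standard Gaussian and independent of the signal, and
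$$\lambda=\sqrt M\,\langle\Phi_1v,y_1\rangle/\|y_1\|-\langle v,G\rangle.$$
The restriction has energy $S'\mathcal E/S\ge\nu^2\mathcal E$, so the law of large numbers gives $\lambda\ge\sqrt M/3$. Hence
$$Y_j(\omega)=\mu\,\xi_j\,\chi(-\omega\cdot\tau_j/p)\,\phi_\omega+G_j(\omega),\qquad\mu^2\ge\frac{M}{9S'F}. \tag{11}$$
The $G_j(\omega)$ are standard complex Gaussians, independent apart from $G_j(-\omega)=\overline{G_j(\omega)}$. The scalar $\mu>0$ may depend on $G$, so we always bound the coefficients of its powers separately.

Put $R=\log^{20}N$. For large $C_3$ we have $q\ge R$, together with
$$\text{case A: }\ \mu^2\sqrt q\ge R,\quad\mu^2S'\ge R;\qquad\text{case B: }\ \mu^4\sqrt{qS}\ge R,\quad\mu^2q\ge R. \tag{12}$$
We measure errors in phase vectors by their root mean square (RMS) over $\omega$. We claim that step 3 can produce a polynomial-size list containing $\phi$ up to a sign, a character, and RMS error $o(1)$.

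*Case A.* Gaussian tail bounds and Bernstein's inequality give, simultaneously for $2\le j\le S'$ and $t\in\mathbb Z_p^d$,
$$\sum_{\omega\ne0}Y_j(\omega)\overline{Y_1(\omega)}\,\chi(\omega\cdot t/p)=\mu^2\xi_j\xi_1\big(q\,\mathbf 1_{t\equiv\tau_j-\tau_1}-1\big)+O\big((1+\mu)\sqrt q\log N\big).$$
By (12), the error is $o(\mu^2q)$. The value of largest modulus thus identifies $\tau_j-\tau_1$ modulo $p$, and also $\xi_j\xi_1$.

Align the vectors $Y_j$ and average them. The relative RMS error is $O(1/(\mu\sqrt{S'}))=o(1)$. Taking entrywise phases at most doubles it, which proves the claim in this case.

*Case B.* Fix $s\ne0$ in $\mathbb Z_p^d$ and put $\theta_s(\omega)=\phi_{\omega+s}\overline{\phi_\omega}$. For $\omega\notin\{0,-s\}$, write
$$u_j(\omega):=Y_j(\omega+s)\overline{Y_j(\omega)}=\mu^2\chi(-s\cdot\tau_j/p)\,\theta_s(\omega)+\mu\beta_j(\omega)+\gamma_j(\omega),$$
where $\beta_j$ is linear and $\gamma_j$ is quadratic in $G_j$.

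Given $\phi$, the vectors $m_j=(\beta_j,\gamma_j)$ are i.i.d. and centered, also conditionally on the signs and positions. Wick's formula gives
$$\|\mathbb E\beta_j\beta_j^*\|\le4,\qquad\mathbb E\beta_j\gamma_j^*=0,\qquad\mathbb E\gamma_j\gamma_j^*=I+J,$$
where $J$ is the permutation $\omega\mapsto-\omega-s$. Note that $J\theta_s=\theta_s$.

For i.i.d. vectors in dimension at most $2q$ with covariance $\Gamma$, Rudelson's inequality [18] gives
$$\mathbb E\Big\|\frac1S\sum_jm_jm_j^*-\Gamma\Big\|\le C\big(\sqrt{a\|\Gamma\|}+a\big),\qquad a=\frac{\log(2q)}S\,\mathbb E\max_j\|m_j\|^2.$$
Here $a\le Cq\log^3N/S$ and $q\le S$. Also, $S^{-1}\sum_j\chi(s\cdot\tau_j/p)m_j$ has mean squared norm $O(q/S)$. By Markov's inequality, outside an event of probability $O(\log^{-2}N)$,
$$\Big\|\frac1S\sum_ju_ju_j^*-\mu^4\theta_s\theta_s^*-I-J\Big\|\le4\mu^2+C(1+\mu)(1+\mu+\mu^2\sqrt q)\sqrt{\frac qS}\,\log^5N.$$
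By (12), the right side is $O(\mu^4q\log^{-5}N)$.

The matrix $\mu^4\theta_s\theta_s^*+I+J$ has leading eigenvector $\theta_s$ and spectral gap at least $\mu^4(q-2)$. Let $a_s$ be the entrywise phase of the leading empirical eigenvector. Set $a_s=1$ at the two missing coordinates, and set $\phi_0=1$. By the Davis–Kahan perturbation bound, $a_s$ is within RMS distance $\delta_0=\log^{-3}N$ of $\zeta_s\theta_s$, for an unknown unit scalar $\zeta_s$.

Compute $a_s$ for the $O(\log N)$ vectors $s$ that equal $2^k$ times a coordinate vector, where $0\le k\le\lfloor\log_2p\rfloor$. The identity $\theta_s(\omega+s)\theta_s(\omega)=\theta_{2s}(\omega)$ gives
$$\frac1q\sum_\omega a_s(\omega+s)\,a_s(\omega)\,\overline{a_{2s}(\omega)}=\zeta_s^2\,\overline{\zeta_{2s}}+O(\delta_0).$$

For each coordinate direction, guess the scalar at the largest $k$ from a grid of spacing $\delta_0$. Descend in $k$ by taking square roots, trying both signs. This creates $O(q\delta_0^{-d})$ branches. On the correct branch, each step halves the previous angular error and adds $O(\delta_0)$. All the required $\theta_s$ are then known to RMS error $O(\delta_0)$.

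The binary digits of $\omega$ define a path of $O(\log N)$ such steps from $\omega_0$ to $\omega_0+\omega$. Multiplying along it estimates $\phi_{\omega_0+\omega}\overline{\phi_{\omega_0}}$. For uniform $\omega_0$, each point on the path is uniform. The RMS error over $(\omega_0,\omega)$ is therefore $O(\delta_0\log N)=o(1)$. Trying every $\omega_0$, and every grid value for $\phi_{\omega_0}$, proves the claim.

*The final step.* The dictionary has polynomial size, and all its elements have norm $\sqrt{\mathcal E/S}$. By the claim, it approximates the content of every cell to relative error $o(1)$.

On cell $j$, the second proxy equals $(\lambda'/\sqrt S)v_j+G_j'$. Here $v_j$ is the normalized content of the cell, $\lambda'\ge\sqrt M/3$, and $G'$ is standard Gaussian and independent of the dictionary. All correlations of the $G_j'$ with normalized dictionary elements are $O(\sqrt{\log N})=o(\lambda'/\sqrt S)$. Step 5 thus recovers every cell to relative error $o(1)$, and (5) finishes the proof. $\square$

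## 4. EXAMPLES

Take $N$ polynomial in $F$, $D=N^{o(1)}$, and constant $\nu$. Up to factors $N^{o(1)}$, the measurement counts are as follows.

| $S$ | Embedding size in [1] | Barrier of Theorem 2 | Threshold of Theorems 1 and 3 | Sparsity |
|---|---|---|---|---|
| $F^{3/4}$ | $F$ | $F^{7/6}$ | $F^{5/4}$ | $F^{7/4}$ |
| $F$ | $F$ | $F^{4/3}$ | $F^{3/2}$ | $F^2$ |
| $F^{3/2}$ | $F^{3/2}$ | $F^{5/3}$ | $F^{15/8}$ | $F^{5/2}$ |

At the additive rate, the degree can be much larger. Suppose that $F^{1/2+a}\le S\le F^{3-a}$ for a fixed $a>0$, with $N$ still polynomial in $F$. Theorem 1 then gives a constant $\gamma>0$ such that decoders of degree $N^\gamma$ fail for every stable embedding with $(S+F)N^{o(1)}$ rows. They fail even at noise level $\nu=N^{-\gamma}$.

For $S\le F$ and $M$ above the additive rate, Theorems 1 and 3 locate the transition for the random pulse field at
$$M\cdot\mathrm{SNR}\approx S\sqrt F,\qquad\mathrm{SNR}=\nu^{-2}.$$
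When $S=F$, low-degree decoding at the additive rate thus requires a signal-to-noise ratio of about $\sqrt S$. Exhaustive search with a stable embedding needs only a large constant.

An average power constraint cannot replace the gain condition. In Section 3.5, take $S'=1$ and multiply $\Phi_1$ by $\sqrt S$. The resulting matrix approximately preserves the norm of a typical random pulse field. The argument of case A shows that $\Lambda^C(S+F)$ measurements then suffice at $\nu=1$. This matrix amplifies one cell by about $\sqrt S$, which (1) forbids.

## 5. DISCUSSION

We have shown that, for disjoint pulses in the range above, no choice of stable embedding closes the gap between the additive sampling bound and low-degree recovery in noise. This distinguishes pulse fields from sparse low-rank matrices, where a designed restricted isometry does permit efficient recovery [7].

Theorems 1 and 2 are unconditional statements about the mean squared error of polynomial decoders. They are evidence of hardness for general polynomial-time algorithms, but they do not prove it. General conjectures asserting such an implication for testing problems have counterexamples [19]. Our bounds also say nothing about noiseless or adaptive measurements.

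Theorem 3 concerns the random pulse field only, and its decoder is not itself a polynomial. We have not proved that the exponent $2/3$ in Theorem 2 is attained, or that the dependence on $\nu$ in Theorem 1 is optimal when $S>F$.

## 6. REFERENCES

[1] C. Hegde and R. G. Baraniuk, "Compressive sensing of a superposition of pulses," in *Proc. IEEE ICASSP*, 2010.

[2] C. Hegde and R. G. Baraniuk, "Sampling and recovery of pulse streams," *IEEE Trans. Signal Processing*, 2011. arXiv:1004.3273.

[3] D. Needell and J. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, 2009.

[4] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Trans. Info. Theory*, 2010.

[5] C. Hegde, P. Indyk, and L. Schmidt, "Approximation algorithms for model-based compressive sensing," *IEEE Trans. Info. Theory*, 2015.

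[6] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Info. Theory*, 2015.

[7] S. Bahmani and J. Romberg, "Near-optimal estimation of simultaneously sparse and low-rank matrices from nested linear measurements," *Information and Inference*, 2016. arXiv:1506.08159.

[8] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022. arXiv:2008.02269.

[9] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Lower bounds on the performance of polynomial-time algorithms for sparse linear regression," in *Proc. COLT*, 2014.

[10] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," arXiv:2005.11270.

[11] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.

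[12] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, 2012. arXiv:0909.4277.

[13] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet, and A. Singer, "The sample complexity of multi-reference alignment," arXiv:1707.00943.

[14] T. Bendory, N. Boumal, C. Ma, Z. Zhao, and A. Singer, "Bispectrum inversion with application to multireference alignment," arXiv:1705.00641.

[15] E. Abbe, T. Bendory, W. Leeb, J. Pereira, N. Sharon, and A. Singer, "Multireference alignment is easier with an aperiodic translation distribution," arXiv:1710.02793.

[16] V. P. Leonov and A. N. Shiryaev, "On a method of calculation of semi-invariants," *Theory Probab. Appl.*, 1959.

[17] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Info. Theory*, 2011.

[18] M. Rudelson, "Random vectors in the isotropic position," *J. Funct. Anal.*, 1999.

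[19] S. Mao, "The polynomial-time low-degree conjecture is false," 2026. arXiv:2607.20318.
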